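# Five Seeds Suffice: Eigenvectors of the Hessian Span Every Analytic Loss Surface up to Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers never leave the linear span of their starting points and the derivatives they evaluate. Ridge Rider searches for diverse solutions along eigenvectors of the Hessian, and suggests that one direction per distinct eigenvalue can be enough because the others are symmetric copies. This is correct for quadratics. For nonlinear losses, even from a random start, it can confine the search to a subspace that misses whole classes of global minima.

We prove that five random starting points remove this obstruction, for every real-analytic loss on $\mathbb R^n$ and every $n$. We allow eigenvalues of both signs and linear combinations of the directions found. Almost surely, their span then contains an image of every parameter vector under an orthogonal symmetry of the loss. The span is all of $\mathbb R^n$ unless the loss depends on some tall matrix block $Y$ only through $Y^*Y$.

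Two applications follow. In exact arithmetic, five matched random points suffice to align two rotated copies of any analytic loss in polynomial time. For polynomial losses, all polynomial invariants of $k\ge7$ vectors under the symmetry group can be built from the loss, inner products and the Laplacian. This answers a question of Mendes and Radeschi for all $k\ge7$; their result for general groups needs $k\ge n$.

## 1 Introduction

A non-convex loss usually has many solutions, and they can behave very differently once deployed. A method that looks for diverse solutions should be able to reach every type, without spending effort on copies related by a symmetry. This is hard because the symmetries are rarely known in advance.

Ridge Rider (RR), introduced by Parker-Holder et al. [1], approaches the problem through the Hessian. It starts at a symmetric saddle and branches along eigenvectors, called *ridges*. Its authors show that permutation symmetries force repeated eigenvalues, and suggest that one representative per eigenvalue can then be sufficient.

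Does this rule discard only what is redundant? The spectrum at one point cannot tell us: the loss $-|\theta|^2+q(\theta)$ has a single distinct eigenvalue at the origin for every quartic form $q$. Randomizing the starting point does not settle the matter either. For some polynomial losses, almost every point lies in a plane that gradients never leave, and this plane misses classes of global minima (Section 4).

Our main contribution is that a *constant* number of random points, which we call seeds, rules out such traps for all analytic losses. We determine exactly the subspace that can be reached from five seeds by following ridges and taking linear combinations. It can be proper only if the loss is an overparameterized matrix factorization over the reals, complex numbers or quaternions. Even then, it contains a copy of every parameter vector. We assume neither genericity of the loss nor any symmetry: the proof constructs the symmetry group from the fact that the search is confined.

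The result concerns which directions a search needs. It does not bound the time required to find a minimum within their span.

Section 2 fixes notation. Section 3 gives the algorithm, the main theorem and its applications to coordination and invariant theory. Section 4 tests the hypotheses on examples. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Background

Let $\Theta=\mathbb R^n$, and let $\mathcal L$ be a family of real-analytic functions $L:\Theta\to\mathbb R$. It may be a single loss, or one loss per training environment. Examples include finite-horizon returns of softmax policies and squared errors of tanh networks on finite datasets. We write $H_L(\theta)$ for the Hessian.

**Symmetry and Equivalence.** The symmetry group is
$$G=\{g\in O(n): L\circ g=L\text{ for all }L\in\mathcal L\}.$$
Points in the same $G$-orbit are *equivalent*. The origin plays the role of RR's invariant saddle, although we do not need it to be critical.

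**The Ridge Span.** Call a subspace $W$ *closed* if $\nabla L(W)\subseteq W$ for all $L\in\mathcal L$. By differentiation and integration, this is the same as
$$\nabla L(0)\in W\quad\text{and}\quad H_L(w)W\subseteq W\qquad\text{for all }w\in W,\ L\in\mathcal L. \tag{1}$$
The *ridge span* $W(v)$ of seeds $v=(v_1,\dots,v_5)$ is the smallest closed subspace containing them. Gradient descent, momentum and Krylov methods started from the seeds all stay inside it.

We call $v$ *regular* if $\dim W(v)$ is as large as possible. Almost every $v\in\Theta^5$ is regular (Lemma 1).

**Factorizations.** For $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, give $\mathbb D^{m\times a}$ the inner product $\operatorname{Re}\operatorname{tr}(Y^*Y')$. Let $U(m,\mathbb D)$ denote $O(m)$, $U(m)$ or $Sp(m)$, acting on the left. Scalars multiply columns on the right. A *factorization* is an isometric identification
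$$\Theta=\Theta_0\oplus\bigoplus_{\alpha=1}^{s}\mathbb D_\alpha^{\,n_\alpha\times a_\alpha},\qquad s\ge0,\quad n_\alpha>a_\alpha\ge1 .$$
We then write $\theta=(\theta_0,Y_1,\dots,Y_s)$.

## 3 Method

RR leaves open which vector to take from a repeated eigenspace. We take the projection of a random combination of the seeds and the directions already found. Unlike RR, the procedure keeps eigenvalues of both signs and evaluates Hessians throughout the current span.

> **Algorithm 1: Seeded Ridge Rider**
>
> **Input:** a finite family $\mathcal L$ and seeds $v_1,\dots,v_5$.
>
> 1. Form the archive by applying Gram–Schmidt to the seeds and the vectors $\nabla L(0)$.
> 2. Draw $\theta$ and $u$ as independent standard Gaussian combinations of the archive.
> 3. For each $L$ and each distinct eigenvalue of $H_L(\theta)$, in increasing order, project $u$ onto the eigenspace. If this ridge lies outside the span of the archive, orthonormalize it and append it.
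> 4. If anything was appended, go to step 2. Otherwise return the archive.

For the quadratic $\theta^\top M\theta$, this computes the block Krylov space of $M$. Whatever it omits can be rotated into that space within the eigenspaces of $M$. Our main theorem extends this picture to all analytic losses.

**Theorem 1.** *For every family $\mathcal L$ of real-analytic functions on $\Theta$, there is a factorization with the following properties.*

*(i) Each $L\in\mathcal L$ depends only on $\theta_0$ and the Gram matrices $Y_\alpha^*Y_\alpha$. Thus $\Gamma=\prod_\alpha U(n_\alpha,\mathbb D_\alpha)$ is contained in $G$.*

*(ii) Let $v\in\Theta^5$ be regular, and let $C_\alpha(v)$ be the span of the $5a_\alpha$ columns in the $\alpha$-blocks of the seeds. Then $\dim_{\mathbb D_\alpha}C_\alpha(v)=\min(n_\alpha,5a_\alpha)$, and*
$$W(v)=\Theta_0\oplus\bigoplus_\alpha\{Y_\alpha:\text{ all columns of }Y_\alpha\text{ lie in }C_\alpha(v)\}. \tag{2}$$

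In words, five seeds generate everything unless some block has more than five times as many rows as columns. In particular, they generate everything whenever $G$ is finite. Since any $a_\alpha$ columns can be rotated into $C_\alpha(v)$, we obtain a completeness guarantee.

**Corollary 1.** *Let $\mathcal L$ be a finite analytic family, and draw five independent Gaussian seeds. In exact arithmetic, Algorithm 1 stops within $n$ passes and almost surely returns a basis of $W(v)$. Every point of $\Theta$, and hence every local minimum, is then equivalent to a point in the span of this basis.*

The proof studies how $W(v)$ turns when the seeds move. Two such motions produce an infinitesimal symmetry of the loss *restricted to* $W(v)$. Moving two of the five seeds gives symmetries that fix the other three. The groups that can fix three generic vectors in this way are essentially the classical ones. Finally, their block structure does not change as $W(v)$ turns, so it extends to all of $\Theta$.

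**What the Hessians Determine.** Second-order information along the ridge span also controls the loss in the directions that were skipped.

**Theorem 2.** *Let $\mathcal L,\mathcal L'$ be analytic families on $\Theta$ with the same index set, and let $v\in\Theta^5$ be regular for both. If their values, gradients and Hessians agree at every point of $W_{\mathcal L}(v)$, then $\mathcal L=\mathcal L'$.*

*In particular, for regular $v$, an orthogonal map that fixes $W(v)$ pointwise and commutes with all $H_L(w)$, $w\in W(v)$, belongs to $G$.*

This is a converse to the principle that symmetries create degenerate spectra. A change of basis in the unexplored directions that none of these Hessians detects is a symmetry of the entire loss.

**Coordination without Shared Coordinates.** In zero-shot coordination, independently trained agents share a learning rule but no labels [3, 4]. Suppose that two parties do not even share a basis: they hold the same losses in orthonormal frames that differ by an unknown $Q$. Recovering $Q$ from matched points alone takes $n$ of them. With access to the losses, five are enough up to symmetry.

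**Theorem 3.** *Let $\mathcal L$ be a finite analytic family, and let $L'=L\circ Q^\top$ for an unknown $Q\in O(n)$. Suppose we are given a regular $v\in\Theta^5$, its image $Qv$, and exact gradient and Hessian oracles. With probability one we can compute $\hat Q\in O(n)$ such that $\hat Qv=Qv$ and $L'\circ\hat Q=L$ for all $L$. This takes $O(n^2)$ oracle calls per loss and $\mathrm{poly}(n,|\mathcal L|)$ exact linear-algebra operations, including eigendecompositions.*

Without seeds, the corresponding equivalence problem is at least as hard as graph isomorphism, already for families of polynomials of degree three [5].

To coordinate, the parties need not compute $\hat Q$. If they agree on the random coefficients in Algorithm 1, they obtain the same archive, each in their own frame. In archive coordinates they then face identical problems, so the same deterministic optimizer gives them the same joint policy. By Corollary 1, restricting to the archive does not lower the best return. This protocol is few-shot rather than zero-shot, since the five seeds are shared.

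**Invariants without Knowing the Group.** RR aims to recognize equivalent solutions without being told the symmetries. The algebraic form of this goal is to produce the invariants of $G$ from the loss alone.

For a family $\mathcal L$ of polynomials, let $\mathcal B_k$ be the smallest algebra of polynomials in $(x_1,\dots,x_k)\in\Theta^k$ that contains every $L(x_1)$ and every $\langle x_i,x_j\rangle$, and is closed under the Laplacian of $\Theta^k$.

**Theorem 4.** *For every family $\mathcal L$ of polynomials and every $k\ge7$,*
$$\mathcal B_k=\mathbb R[\Theta^k]^G .$$

Now let $K\subseteq O(n)$ be compact, and maximal among the groups with the same orbits. Taking $\mathcal L=\mathbb R[\Theta]^K$ gives $G=K$, and $\mathcal B_k$ is the algebra of *generalized polarizations* of Mendes and Radeschi. They ask whether it equals $\mathbb R[\Theta^k]^K$ for $k\ge2$ [2, Question 1]. They prove this when the identity component of $K$ is a torus, or when $k\ge n$ [2, Theorem E]. Theorem 4 gives a positive answer for every such group and every $k\ge7$.

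## 4 Examples

We give no numerical experiments. The following examples show what the hypotheses are for.

**Overparameterized Factorizations.** The loss of a two-layer linear network depends on the weights only through $W_2W_1$, which is a block of the Gram matrix of $Y=(W_1,W_2^\top)$. Suppose the width exceeds five times the sum of the input and output dimensions. Then the column span of the seeds is proper, and gradients never leave it. So the exception in Theorem 1 occurs in familiar models.

Complex and quaternionic blocks occur too. Take $\mathcal L$ to be the real coordinates of $Y^*Y$, with $a\ge2$. The Hessians are right multiplications by Hermitian matrices, and these generate $\mathbb D^{a\times a}$.

**One Seed Can Miss Global Minima.** Ferus, Karcher and Münzner [9] construct quartic forms $F$ for which $M=\{F=0\}\cap S^{n-1}$ is a connected isoparametric hypersurface that is not an orbit of any orthogonal group. For almost every $x$, the plane spanned by $x$ and $\nabla F(x)$ is preserved by $\nabla F$ and meets $M$ in eight points. This plane is closed for
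$$L=(|\theta|^2-1)^2+F(\theta)^2,$$
whose set of global minima is $M$. Finitely many compact orbits can cover the connected set $M$ only if it is a single orbit. Hence some global minima have no equivalent in the plane.

**Two Seeds Do Not Give the Normal Form.** Let $\Theta$ be the 27-dimensional Jordan algebra of $3\times3$ Hermitian octonionic matrices, and let $L(x)=\operatorname{tr}(x^3)/3$. The closed subspaces are the subalgebras. An automorphism takes any two elements to complex Hermitian matrices, so they generate at most 9 dimensions. Three generic elements generate all 27 [10].

If Theorem 1 held with two in place of five, the right side of (2) for three seeds would be a closed subspace equal to $W(v_1,v_2)+W(v_1,v_3)$. Its dimension would be at most 18, a contradiction.

**Smoothness Is Not Enough.** Subtract from $|\theta|^2$ a tall smooth bump supported in a tiny ball away from the origin. For $n\ge6$, the span of five Gaussian seeds usually misses the ball. It is then closed, and it contains none of the points of negative loss.

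## 5 Discussion

For analytic losses, exploring one direction per distinct eigenvalue loses nothing, provided that five random seeds break the ties and the directions may be combined. The number of seeds depends neither on the dimension nor on the complexity of the loss.

Several questions remain. The least number of seeds for which Theorem 1 holds is three, four or five, and we have not determined which. We do not settle the question of Mendes and Radeschi for $2\le k\le6$. Our algorithms are exact, and we give no bounds on their conditioning. A version for approximate symmetries and noisy Hessians would be needed for practical use.

## Broader Impact

This work is theoretical. It may help in comparing or coordinating independently trained models. It gives no guarantee that a particular solution will be found, or that it will be safe to deploy.

# Appendix

## A Related Work

Work on symmetry in learning mostly starts from a known group and derives constraints on gradients and Hessians [1, 15, 16]. We argue in the opposite direction. This needs care, because invariant subspaces of a dynamical system need not come from symmetries [17]. Theorem 1 shows that, for analytic gradients, those generated by five generic points do.

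Other-play [3], together with tie-breaking [4], is optimal for label-free coordination, but its objective is written in terms of the symmetry group. Orthogonal equivalence of tensors is hard for graph isomorphism [5], and has efficient algorithms for random instances [6]. Theorem 3 uses five matched points, and in exchange applies to every analytic instance.

The closest mathematical work is [2]. For groups whose identity component is a torus, its authors use the fact that gradients of invariants at two generic points span the space. For general groups they use $n$ points. Our proof of Theorem 4 follows their strategy of separating generic orbits, and uses their generation criterion. Theorem 1 is the new ingredient that removes the dependence on $n$.

Closed subspaces through generic points are related to the generalized sections of [12], where a group is given in advance. Obtaining a group from geometric data is in the spirit of Thorbergsson's homogeneity theorem [13] and Olmos's proof of it by holonomy [14]. We also use two classical tools: Kato's transport of subspaces [11], and the index argument of Andreev, Vinberg and Elashvili [7]. Lemma 2 is a version, adapted to our needs, of known results on generic stabilizers [7, 8].

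## B Theoretical Results

We repeatedly use that a nonzero analytic function on a vector space vanishes only on a null set.

### B.1 Moving the seeds

The *terms* form the smallest vector space of maps $\Theta^5\to\Theta$ that contains the five coordinate projections and is closed under $t\mapsto\nabla L\circ t$. Terms are analytic, and $W(v)=\{t(v):t\text{ a term}\}$.

Let $W$ be closed and $N=W^\perp$. By (1) and the symmetry of the Hessian, $H_L(w)$ preserves both $W$ and $N$ for $w\in W$. Define
$$E(W)=\{\varphi\in\operatorname{Hom}(W,N):\ \varphi\nabla L(w)=H_L(w)\varphi w\ \text{ for all }w\in W,\ L\in\mathcal L\},$$
$$\mathfrak g(W)=\{X\in\mathfrak{so}(W):\ \langle\nabla L(w),Xw\rangle=0\ \text{ for all }w\in W,\ L\in\mathcal L\}.$$
We call elements of $E(W)$ *derivations*. The Lie algebra $\mathfrak g(W)$ consists of the infinitesimal symmetries of $\mathcal L|_W$.

**Lemma 1.** *The regular tuples form an open set of full measure, on which the orthogonal projection $P$ onto $W(v)$ is analytic. Let $v$ be regular and $W=W(v)$.*

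*(a) Let $v(\tau)$ be a smooth path of regular tuples starting at $v$, and put $W_\tau=W(v(\tau))$. There are orthogonal maps $g_\tau$ with $g_0=I$ and $g_\tau W=W_\tau$ such that, for $w\in W$,*
$$L(g_\tau w)=L(w),\qquad \tfrac{d}{d\tau}g_\tau w=\varphi_\tau g_\tau w .$$
*Here $\varphi_\tau\in E(W_\tau)$ and $\varphi_\tau v_i(\tau)=(I-P)\dot v_i$. A seed that does not move is fixed by $g_\tau$.*

*(b) Almost every $w\in W^5$ satisfies $W(w)=W$. For each such $w$, the map $\varphi\mapsto(\varphi w_1,\dots,\varphi w_5)$ is a bijection $E(W)\to N^5$.*

*(c) If $\varphi,\psi\in E(W)$, then $\varphi^\top\psi-\psi^\top\varphi\in\mathfrak g(W)$.*

*Proof.* Choose terms whose values at $v$ form a basis of $W$. Their Gram determinant is analytic and nonzero at $v$. Wherever it is nonzero, the tuple is regular and these terms give a basis of its ridge span. This proves the opening claims. Restricting the determinant to $W^5$ proves the first sentence of (b).

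(a) Differentiating $P^2=P$ gives $\dot P=\dot PP+P\dot P$ and $P\dot PP=0$. So $\varphi_\tau=\dot P|_{W_\tau}$ maps into $W_\tau^\perp$. Differentiate the identity $\nabla L(Pw)=P\nabla L(Pw)$ at a time when $w\in W_\tau$. This gives $H_L(w)\dot Pw=\dot P\nabla L(w)$, so $\varphi_\tau$ is a derivation. Differentiating $Pv_i=v_i$ gives its values on the seeds.

Let $g_\tau$ solve $\dot g=(\dot PP-P\dot P)g$ with $g_0=I$. The coefficient is skew, so $g$ is orthogonal. The identities above show that $g^\top Pg$ is constant, so $g_\tau W=W_\tau$. For $w\in W$, the velocity of $g_\tau w$ is $\varphi_\tau g_\tau w$. It is orthogonal to $\nabla L(g_\tau w)\in W_\tau$, so the loss is constant. If $\dot v_i=0$, then $\frac d{d\tau}g^\top v_i=-g^\top\varphi_\tau v_i=0$.

(b) The kernel of a derivation is a closed subspace, so evaluation at a generating tuple is injective. Such a tuple is regular. Applying (a) to paths through it with arbitrary velocities in $N^5$ gives surjectivity.

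(c) The quantity $\langle\nabla L(w),\varphi^\top\psi w\rangle=\langle H_L(w)\varphi w,\psi w\rangle$ is symmetric in $\varphi$ and $\psi$. ∎

### B.2 Symmetries that fix three generic vectors

For a compact simple Lie algebra $\mathfrak s$ acting orthogonally on $W$, put
$$\|X\|^2=-\operatorname{tr}_WX^2,\qquad\kappa(X)=-\operatorname{tr}(\operatorname{ad}X)^2 .$$
The ratio $\ell(\mathfrak s)=\|X\|^2/\kappa(X)$ is independent of $X\ne0$ and is called the *index*. It is additive over direct sums of representations.

The complex irreducible representations of index below one are listed in [7]. Passing to real representations doubles the index of those of complex or quaternionic type. The nontrivial real irreducible representations of index at most $1/3$ are therefore exactly the following.

| Algebra | Representation | Index |
|---|---|---|
| $\mathfrak{so}(m)$, $m\ge5$ | $\mathbb R^m$ | $1/(m-2)$ |
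| $\mathfrak{su}(m)$, $m\ge3$ | $\mathbb C^m$ | $1/m$ |
| $\mathfrak{sp}(m)$, $m\ge2$ | $\mathbb H^m$ | $1/(m+1)$ |
| $\mathfrak{so}(8)$ | either half-spin $\mathbb R^8$ | $1/6$ |
| $\mathfrak{so}(7)$ | spin $\mathbb R^8$ | $1/5$ |
| $\mathfrak g_2$ | $\mathbb R^7$ | $1/4$ |
| $\mathfrak{so}(9)$ | spin $\mathbb R^{16}$ | $2/7$ |
| $\mathfrak f_4$ | $\mathbb R^{26}$ | $1/3$ |

**Lemma 2.** *Every closed subspace has a factorization $W=W_0\oplus\bigoplus_\alpha\mathbb D_\alpha^{m_\alpha\times a_\alpha}$ with the following properties. Let $\mathcal C=\mathcal C(W)$ be the algebra of blockwise right multiplications, acting as zero on $W_0$.*

*(a) Each $L|_W$ depends only on the $W_0$-component and the Gram matrices of the blocks.*

*(b) The space $W_0$ and the algebra $\mathcal C$ are determined by $\mathfrak g(W)\subseteq\mathfrak{so}(W)$. In particular, they are carried along by the maps $g_\tau$ of Lemma 1.*

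*(c) For almost every triple in $W^3$, each $X\in\mathfrak g(W)$ that annihilates the triple commutes with $\mathcal C$ and vanishes on $W_0$.*

*Proof.* The algebra $\mathfrak g=\mathfrak g(W)$ is the sum of its center and its simple ideals, which are mutually orthogonal for the trace form. Call $\mathfrak sW$ the *support* of a simple ideal $\mathfrak s$. It is $\mathfrak g$-invariant, and $\mathfrak s$ vanishes on its orthogonal complement.

*Step 1: ideals of small index.* Suppose $\ell(\mathfrak s)\le1/3$. By the table, additivity and triality, the action on the support $B$ has one of three types.

1. $B=\mathbb D^{m\times a}$, and $\mathfrak s$ acts on the left as $\mathfrak{so}(m)$, $\mathfrak{su}(m)$ or $\mathfrak{sp}(m)$. Here $m\ge3a+2$, $m\ge3a$ or $m\ge3a-1$, respectively.
2. $\mathfrak s$ is $\mathfrak g_2$ on $\mathbb R^7$, $\mathfrak{so}(7)$ on $\mathbb R^8$, or $\mathfrak{so}(9)$ on $\mathbb R^{16}$.
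3. $\mathfrak s$ is $\mathfrak f_4$ on $\mathbb R^{26}$, or $\mathfrak{so}(8)$ on the sum of two inequivalent 8-dimensional representations. Here $\ell=1/3$.

Type 2 cannot occur. The corresponding groups are transitive on spheres in $B$, so the losses would be invariant under $SO(B)$. Then $\mathfrak{so}(B)\subseteq\mathfrak g$, and $\mathfrak s$ would be a proper nonzero ideal of the simple algebra $\mathfrak{so}(B)$.

Call the ideals of type 1 *large*. A large ideal $\mathfrak s_\alpha$ has $m_\alpha>a_\alpha$ and rank greater than $a_\alpha$. Its commutant on its support $B_\alpha$ consists of the right multiplications.

Distinct large ideals have orthogonal supports. Otherwise each would act nontrivially, hence faithfully, on the support of the other. Then $\mathfrak s_\beta$ would embed in the skew-Hermitian $a_\alpha\times a_\alpha$ matrices, giving $\operatorname{rank}\mathfrak s_\beta\le a_\alpha<\operatorname{rank}\mathfrak s_\alpha$. The reverse inequality would hold as well.

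Take the $B_\alpha$ as blocks, and let $W_0$ be the orthogonal complement of their sum. Then $\mathcal C$ is the set of maps that vanish on $W_0$ and commute with all large ideals, which proves (b). For $m>a$, the groups $SO(m)$, $SU(m)$ and $Sp(m)$ are transitive on the $m\times a$ matrices with a given Gram matrix. This proves (a).

*Step 2: the blocks.* An element $X\in\mathfrak g$ acts on a block by $Y\mapsto pY+Yq$, with $p$ and $q$ skew-Hermitian. If it annihilates $Y_1,Y_2,Y_3$, then for $i=2,3$,
$$0=(XY_1)^*Y_i+Y_1^*(XY_i)=Y_1^*Y_i\,q-q\,Y_1^*Y_i .$$
The pair $(Y_1^*Y_2,Y_1^*Y_3)$ takes every value in $(\mathbb D^{a\times a})^2$. The real algebra $\mathbb D^{a\times a}$ can be generated by two elements, and generating it is a Zariski-open condition. So for almost every triple, $q$ is central in every block. Thus $X$ lies in
$$\mathfrak k=\{X\in\mathfrak g: X\text{ commutes with }\mathcal C\}.$$

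*Step 3: the complement.* Since $\mathfrak g$ normalizes $\mathcal C$, the algebra $\mathfrak k$ is an ideal of $\mathfrak g$. A simple ideal in $\mathfrak k$ that is not large acts on the blocks through the center of $\mathcal C$, and so vanishes on them. Hence, in the image $\mathfrak k_0$ of $\mathfrak k$ in $\mathfrak{so}(W_0)$, every simple ideal has index above $1/3$ or is of type 3. It remains to show that almost every $x\in W_0^3$ has stabilizer $\mathfrak h=0$ in $\mathfrak k_0$.

We use the argument of [7]. For almost every $x$, the dimension of $\mathfrak h$ is minimal, and so stabilizers vary smoothly near $x$. Given $X\in\mathfrak h$ and $u\in W_0^3$, choose a smooth path $X(\tau)\in\mathfrak k_0$ with $X(0)=X$ and $X(\tau)(x+\tau u)=0$. Differentiating gives $Xu\in\mathfrak k_0x$.

So $X$ maps $W_0^3$ into $\mathfrak k_0x\cong\mathfrak k_0/\mathfrak h$, where it acts as $\operatorname{ad}X$. Comparing traces of squares,
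$$3\|X\|^2=-\operatorname{tr}_{\mathfrak k_0/\mathfrak h}(\operatorname{ad}X)^2\le-\operatorname{tr}_{\mathfrak k_0}(\operatorname{ad}X)^2=\sum_{\mathfrak s}\frac{\|X_{\mathfrak s}\|^2}{\ell(\mathfrak s)},$$
where the $X_{\mathfrak s}$ are the components of $X$ in the simple ideals. This forces $X$ to be a sum of components of type 3.

The commutant of a type 3 ideal on its support is $\mathbb R$ or $\mathbb R^2$, and contains no nonzero skew map. These ideals therefore have orthogonal supports, and each $X_{\mathfrak s}$ annihilates $x$ separately.

In $\mathfrak{so}(8)$, two generic vectors of one 8-dimensional representation have stabilizer $\mathfrak{so}(6)=\mathfrak{su}(4)$. It acts on each of the other two 8-dimensional representations as on $\mathbb C^4$. Three further generic vectors from these have zero stabilizer, which settles the $\mathfrak{so}(8)$ case.

In $\mathfrak f_4$, one generic vector of $\mathbb R^{26}$ has stabilizer $\mathfrak{so}(8)$, under which $\mathbb R^{26}$ contains all three 8-dimensional representations. The other two vectors supply two generic vectors in each, so the previous paragraph applies. Hence $\mathfrak h=0$. ∎

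### B.3 Derivations respect the blocks

This is where we need five seeds: three are held fixed while two move.

**Lemma 3.** *Let $W=W(v)$ with $v$ regular. Every $\varphi\in E(W)$ vanishes on $W_0$. For each $c\in\mathcal C(W)$ there is a unique $\rho(c)\in\operatorname{End}(N)$ such that $\varphi c=\rho(c)\varphi$ for all $\varphi\in E(W)$.*

*Proof.* Almost every $w\in W^5$ generates $W$ and has the property in Lemma 2(c) for all of its triples. Fix such a $w$. By Lemma 1(b), $E(W)=E_1\oplus\dots\oplus E_5$, where $E_l$ consists of the derivations that vanish on every $w_i$ with $i\ne l$.

Take $i\neq l$, and choose $j\notin\{i,l\}$. For $\psi\in E_l$ and $\varphi\in E_j$, the element $X=\varphi^\top\psi-\psi^\top\varphi$ lies in $\mathfrak g(W)$. It annihilates the three vectors other than $w_j$ and $w_l$, one of which is $w_i$. By Lemma 2(c), it annihilates every $z\in W_0+\mathcal Cw_i$. Since $\psi w_j=0$,
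$$0=\langle Xz,w_j\rangle=\langle\psi z,\varphi w_j\rangle .$$
The vector $\varphi w_j\in N$ is arbitrary, so $\psi z=0$.

Summing over $l$, every derivation vanishes on $W_0$. Likewise, $\varphi w_1=0$ implies $\varphi(cw_1)=0$. Evaluation at $w_1$ is onto $N$. So for almost every $x\in W$ there is a unique linear map $\rho_x(c)$ with
$$\varphi(cx)=\rho_x(c)\varphi x\qquad\text{for all }\varphi\in E(W).$$

For almost every pair $(x,y)$, this holds at $x$, $y$ and $x+y$, and $(\varphi x,\varphi y)$ ranges over all of $N^2$. Linearity of $\varphi c$ then gives $\rho_x(c)=\rho_{x+y}(c)=\rho_y(c)$. Hence $\rho_x(c)$ equals a fixed $\rho(c)$ almost everywhere, and $\varphi c=\rho(c)\varphi$ by continuity. ∎

### B.4 Proof of Theorem 1

Fix a regular $v$, and put $W=W(v)$ and $\mathcal C=\mathcal C(W)$. After replacing $v$ by a generic tuple in $W^5$, we may assume that every block of $v_5$ has full column rank. Then $c\mapsto cv_5$ is injective on $\mathcal C$.

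Choose open balls $U_1\ni v_1$ and $U_2\ni v_2$ in $\Theta$ such that $(x,y,v_3,v_4,v_5)$ is regular for all $(x,y)\in U_1\times U_2$. Write $W_{xy}$ for its ridge span.

*Step 1: transport.* Take a piecewise smooth path in $U_1\times U_2$ starting at $(v_1,v_2)$, and let $g_\tau$ be its transport. By Lemma 2(b), $g_\tau$ carries $W_0$ and $\mathcal C$ to the corresponding objects of $W_\tau$. By Lemma 3, $\varphi_\tau$ vanishes on $g_\tau W_0$, so $g_\tau$ fixes $W_0$ pointwise. Put $\Theta_0=W_0$.

For $c\in\mathcal C$, define
$$c_\tau=g_\tau cg_\tau^\top\in\mathcal C(W_\tau),\qquad \hat c_\tau=c_\tau\oplus\rho_\tau(c_\tau)\in\operatorname{End}(W_\tau\oplus W_\tau^\perp),$$
where $\rho_\tau$ is given by Lemma 3 for $W_\tau$. Every smooth curve $z(\tau)\in W_\tau$ satisfies
$$\tfrac d{d\tau}(c_\tau z)=\hat c_\tau\dot z. \tag{3}$$
To see this, write $z=g_\tau\zeta$ with $\zeta\in W$. Then $\dot z=\varphi_\tau z+g_\tau\dot\zeta$, while the left side of (3) equals $\varphi_\tau c_\tau z+c_\tau g_\tau\dot\zeta$. Now apply Lemma 3.

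Since $g_\tau v_5=v_5$, elements of $\mathcal C(W_\tau)$ are determined by their values on $v_5$. By (3), $c_\tau v_5=cv_5$. So $c_\tau$ and $\hat c_\tau$ depend only on the current point $(x,y)$ of the path. Denote them by $c_{xy}$ and $\hat c_{xy}$.

*Step 2: the extension is constant.* Apply (3) with $z=x$. Moving $y$ alone shows that $c_{xy}x$ is a function $f(x)$ of $x$ only. Moving $x$ alone shows that the derivative of $f$ at $x$ in direction $u$ is $\hat c_{xy}u$. So $\hat c_{xy}$ does not depend on $y$. Exchanging the roles of $x$ and $y$, it does not depend on $x$ either.

We therefore have a single matrix $\hat c$ whose restriction to every $W_{xy}$ is $c_{xy}$. For $x\in U_1$ and $y\in U_2$, computing inside $W_{xy}$ gives
$$\widehat{cc'}\,x=\hat c\,\widehat{c'}\,x,\qquad\langle\hat cx,y\rangle=\langle x,\widehat{c^\top}y\rangle .$$
In the same way, $c\mapsto\hat cx$ is linear, and the unit of $\mathcal C$ sends $x$ to its projection onto $\Theta_0^\perp$. As $U_1$ and $U_2$ are open, these identities hold for all $x,y\in\Theta$.

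Thus $\Theta_0^\perp$ is a unital representation of $\mathcal C$ that respects transposes. It is an orthogonal sum of irreducible representations, and these are the row spaces $\mathbb D_\alpha^{1\times a_\alpha}$. We obtain a factorization
$$\Theta=\Theta_0\oplus\bigoplus_\alpha\mathbb D_\alpha^{n_\alpha\times a_\alpha},\qquad n_\alpha\ge m_\alpha>a_\alpha .$$
In it, $\mathcal C$ acts by right multiplication, and $W$ consists of $\Theta_0$ and the first $m_\alpha$ rows of each block.

*Step 3: proof of (i).* Let $A$ lie in the Lie algebra of $\Gamma$, and let $P$ be the projection onto $W_{xy}$. Both commute with every $\hat c$. So $PAP$, viewed on $W_{xy}$, is skew, vanishes on $\Theta_0$ and commutes with $\mathcal C(W_{xy})$. It therefore acts on the blocks of $W_{xy}$ by skew-Hermitian left multiplications. By Lemma 2(a), it belongs to $\mathfrak g(W_{xy})$.

Both $x$ and $\nabla L(x)$ lie in $W_{xy}$, so
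$$\langle\nabla L(x),Ax\rangle=\langle\nabla L(x),PAPx\rangle=0\qquad\text{for all }x\in U_1 .$$
By analyticity, this holds on all of $\Theta$. Hence $L$ is invariant under the identity component of $\Gamma$. Since $n_\alpha>a_\alpha$, that group is transitive on the points with given $\theta_0$ and given Gram matrices. This proves (i).

*Step 4: proof of (ii).* For any $v'\in\Theta^5$, let $\widehat W(v')$ be the right side of (2). It is the fixed space of the element of $\Gamma$ that acts as $+1$ on each $C_\alpha(v')$ and as $-1$ on its complement. The fixed space of a symmetry is closed, so $W(v')\subseteq\widehat W(v')$. For our base tuple, the seeds are supported on the first $m_\alpha$ rows. So $\widehat W(v)\subseteq W$, equality holds, and $\dim C_\alpha(v)=m_\alpha\le5a_\alpha$.

Suppose $m_\alpha<n_\alpha$. A linear relation among the $5a_\alpha$ columns would give $\sum_ic_iv_i=0$, with the $c_i$ in the $\alpha$-summand of $\mathcal C$ and not all zero. Applying a derivation gives $\sum_i\hat c_i\varphi v_i=0$. The vectors $\varphi v_i\in N$ are arbitrary, and the $\alpha$-summand acts faithfully on $N$. So all $c_i$ vanish, a contradiction.

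Hence $m_\alpha=\min(n_\alpha,5a_\alpha)$ for all $\alpha$, and $\dim W$ is the largest possible value of $\dim\widehat W(v')$. For regular $v'$,
$$\dim W=\dim W(v')\le\dim\widehat W(v')\le\dim W .$$
Equality holds throughout, which proves (ii). ∎

### B.5 Proof of Theorem 2

Let $W=W_{\mathcal L}(v)$. For $\varphi\in E(W)$, let $A_\varphi$ be the skew map equal to $\varphi$ on $W$ and to $-\varphi^\top$ on $N$. We first show that $e^{A_\varphi}\in G$.

By Theorem 1(ii), in each block either $C_\alpha(v)^\perp=0$ or the columns of the seeds form a basis of $C_\alpha(v)$. So there is a $\mathbb D_\alpha$-linear map $p_\alpha:C_\alpha(v)\to C_\alpha(v)^\perp$ taking the columns of each $v_i$ to those of $\varphi v_i$. Extend it by zero, and let $A$ be left multiplication by $p_\alpha-p_\alpha^*$ on each block and zero on $\Theta_0$.

Then $A$ lies in the Lie algebra of $\Gamma$, and it maps $W$ into $N$ and $N$ into $W$. Differentiating $\nabla L(e^{\tau A}w)=e^{\tau A}\nabla L(w)$ shows that $A|_W$ is a derivation. It agrees with $\varphi$ on the seeds, so $A=A_\varphi$ by Lemma 1(b).

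Now consider the second family. The gradients agree on $W$, so $W_{\mathcal L'}(v)=W$. The Hessians agree too, so the two families have the same derivations. Each $e^{A_\varphi}$ is therefore a symmetry of both, and
$$L(e^{A_\varphi}w)=L(w)=L'(w)=L'(e^{A_\varphi}w)\qquad\text{for all }w\in W .$$
The differential of $(\varphi,w)\mapsto e^{A_\varphi}w$ at $(0,v_1)$ is $(\varphi,\dot w)\mapsto\varphi v_1+\dot w$, which is onto $\Theta$. So $L=L'$ on an open set, and hence everywhere.

For the last assertion, take $L'=L\circ g$. The tuple $v$ is regular for this family, because $gv=v$ and $W_{\mathcal L\circ g}(x)=g^{-1}W_{\mathcal L}(gx)$ for every tuple $x$. ∎

### B.6 The algorithms

*Proof of Corollary 1.* A subspace invariant under a symmetric matrix is invariant under its spectral projections. By (1), the archive therefore stays in $W(v)$.

Suppose its span $S$ is not closed. Since $S$ contains each $\nabla L(0)$, the analytic map $(\theta,u)\mapsto H_L(\theta)u \bmod S$ is nonzero on $S^2$ for some $L$. So almost surely $H_L(\theta)u\notin S$. This vector is a combination of the ridges in step 3, and at least one of them is appended.

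Every pass but the last raises the dimension, so there are at most $n$ passes. The final span is almost surely closed, and hence equal to $W(v)$. Gaussian seeds are almost surely regular. Since $\dim C_\alpha(v)\ge a_\alpha$, any point can be moved into $W(v)$ by an element of $\Gamma$. ∎

*Proof of Theorem 3.* Run Algorithm 1 on $(\mathcal L,v)$ and on $(\mathcal L',Qv)$ with the same random coefficients. Every step commutes with orthogonal maps. So the archives satisfy $b_i'=Qb_i$, and almost surely the $b_i$ span $W=W(v)$.

Draw $n^2$ Gaussian combinations $\theta_j$ of the $b_i$, and let $\theta_j'$ be the same combinations of the $b_i'$. For each $L$, the matrices $H_L(\theta_j)$ almost surely have the same span as $\{H_L(w):w\in W\}$. Indeed, by analyticity, each new sample enlarges their span until this happens.

Consider the following linear system in a matrix $X$:
$$Xb_i=b_i',\qquad X^\top b_i'=b_i,\qquad XH_L(\theta_j)=H_{L'}(\theta_j')X .$$
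It is solved by $Q$, so a Gaussian point $X$ of its affine solution space is almost surely invertible. Transposing the last equations shows that $X^\top X$ commutes with each $H_L(\theta_j)$. It also fixes each $b_i$. Hence $\hat Q=X(X^\top X)^{-1/2}$ is an orthogonal solution.

The map $Q^\top\hat Q$ fixes $W$ pointwise and commutes with all Hessians along $W$. By Theorem 2 it lies in $G$, so $L'\circ\hat Q=L\circ Q^\top\hat Q=L$. ∎

### B.7 Proof of Theorem 4

Let $x=(x_1,\dots,x_k)$ with $k\ge5$, and write $v=(x_1,\dots,x_5)$. A *vector expression* is a term $t(v)$ or one of the $x_j$. A *word* is a product, possibly empty, of matrices $H_L(t(v))$. The *fingerprint* of $x$ is the collection of numbers
$$L(t(v)),\qquad\langle e,\omega f\rangle,\qquad\operatorname{tr}\omega, \tag{4}$$
indexed by all losses $L$, terms $t$, vector expressions $e,f$ and words $\omega$.

**Lemma 4.** *Suppose that $x$ and $x'$ have the same fingerprint and that $v$ is regular. Then $x'=Qx$ for some $Q\in G$.*

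*Proof.* Let $S$ be the span of the vectors $\omega e$ evaluated at $x$, and let $S'$ be their span at $x'$. The transpose of a word is a word, so (4) contains all inner products of these vectors. Matching equal expressions therefore defines an isometry $Q:S\to S'$ that intertwines the words.

Both spaces are invariant under the words. Corresponding words have equal traces on $S$ and $S'$, and hence by (4) on $S^\perp$ and $S'^\perp$. These two representations are semisimple, being generated by symmetric matrices. Equal characters make them isomorphic, and the polar decomposition used in B.6 makes the isomorphism orthogonal. (This is Specht's criterion.)

So $Q$ extends to an element of $O(n)$ with
$$Qx=x',\qquad Qt(v)=t(v'),\qquad QH_L(t(v))Q^\top=H_L(t(v')).$$
In particular $v'$ is regular, so $v$ is regular for $\mathcal L\circ Q$. Since $\nabla L\circ t$ is itself a term, the families $\mathcal L\circ Q$ and $\mathcal L$ have equal values, gradients and Hessians along $W(v)$. By Theorem 2 they coincide. ∎

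**Lemma 5.** *If $\mathcal L$ consists of polynomials and $k\ge7$, then every function in (4) belongs to $\mathcal B=\mathcal B_k$.*

*Proof.* Put
$$q_{ij}=\langle x_i,x_j\rangle,\qquad D_{ij}=\langle x_i,\nabla_j\rangle,\qquad\Delta_{ij}=\langle\nabla_i,\nabla_j\rangle .$$
The Laplacian $\Delta$ and multiplication by $q_{ij}$ preserve $\mathcal B$. So do their commutators,
$$[\Delta,[\Delta,q_{ij}]]=8\Delta_{ij},\qquad[\Delta,q_{ii}]=4D_{ii}+2n,\qquad[\Delta_{jj},q_{ij}]=2D_{ij}\quad(i\ne j).$$

The $D_{ij}$ generate the action of $\mathfrak{gl}_k$. So the elements of $\mathcal B$ of degree at most $d$ form a subspace invariant under the identity component of $GL_k$. By Zariski density, $\mathcal B$ is closed under all linear substitutions of $x_1,\dots,x_k$. It is therefore closed under taking homogeneous components in each $x_i$. Applying $\Delta_{ii}$ to a product shows that it is also closed under $(F,F')\mapsto\langle\nabla_iF,\nabla_iF'\rangle$.

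Write $y=x_6$ and $z=x_7$. We show by induction that $\langle t(v),z\rangle\in\mathcal B$ for every term $t$. This holds for the coordinate projections, and it is preserved by linear combinations.

Suppose it holds for $t$. Then the operator $\langle t(v),\nabla_z\rangle$ preserves $\mathcal B$. By Taylor's formula, $L(z+t(v))\in\mathcal B$. Its components of degrees $0$, $1$ and $2$ in $z$ give
$$L(t(v)),\qquad\langle\nabla L(t(v)),z\rangle,\qquad\langle z,H_L(t(v))z\rangle\ \in\ \mathcal B .$$
The middle expression completes the induction.

Next, $\langle y,\omega z\rangle\in\mathcal B$ for every word $\omega$. This follows by induction on the length, since for $H=H_L(t(v))$,
$$\big\langle\nabla_z\langle y,\omega z\rangle,\ \nabla_z\langle z,Hz\rangle\big\rangle=2\langle y,\omega Hz\rangle .$$
Applying $\Delta_{67}$ gives $\operatorname{tr}\omega\in\mathcal B$. Finally, we can replace $y$ or $z$ by a term using $\langle t(v),\nabla_y\rangle$ or $\langle t(v),\nabla_z\rangle$, and by any $x_j$ using a linear substitution. This gives every $\langle e,\omega f\rangle$. ∎

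We finish with the following case of [2, Theorem 16].

> Let a compact group $G$ act orthogonally on a Euclidean space. Let $\mathcal B$ be an algebra of invariant polynomials that contains the squared norm and is closed under the Laplacian. Suppose there is a nonempty open set that is a union of common level sets of $\mathcal B$, each of which is a single orbit. Then $\mathcal B$ is the algebra of all invariant polynomials.

The algebra $\mathbb R[\Theta^k]^G$ contains the generators of $\mathcal B_k$ and is closed under the Laplacian, so it contains $\mathcal B_k$. The set of $x$ whose first five entries form a regular tuple is open, nonempty and $G$-invariant. By Lemmas 4 and 5, the level set of $\mathcal B_k$ through any such $x$ is its orbit. The criterion applies and gives $\mathcal B_k=\mathbb R[\Theta^k]^G$. ∎
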